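# Approximation Schemes for Minimum Latency by Path Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

The *minimum latency problem* asks for an order of visiting $n$ nodes, from a given start, that minimizes their total waiting time. Arora and Karakostas gave quasipolynomial-time approximation schemes for weighted trees and for $\mathbb{R}^d$ with $d$ fixed. We give a short, self-contained proof of their theorem. One operation, reversing a stretch of the tour, yields the structure theorem in both cases, and one deterministic dynamic program finishes both. The Euclidean proof needs no portals, no patching lemma and no random shift. A $(1+\epsilon)$-approximation takes $n^{O(\log n/\epsilon)}$ time on trees and $n^{O(\log n/\epsilon^d)}$ time in $\mathbb{R}^d$.

## 1 Introduction

In the *minimum latency*, or *traveling repairman*, problem, a server leaves a given node and visits all the others, and we minimize the sum of the times at which they are reached. The problem is NP-hard in the plane [4] and even on weighted trees [9]. In general metrics it has no approximation scheme unless P = NP. Blum et al. [4] found the first constant-factor approximation for general metrics, and Chaudhuri et al. [5] achieved the ratio 3.59.

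Arora and Karakostas [2] gave quasipolynomial-time approximation schemes for trees and for Euclidean spaces of fixed dimension. They cut the tour into $O(\log n/\epsilon)$ salesman paths, and in the Euclidean case apply Arora's structure theorem [1] to each path. That theorem rests on a randomly shifted dissection, portals, a patching lemma and a charging argument. Sitters [10] obtained polynomial time for trees and the plane by reducing to subproblems with a constant number of paths. He needs only the portal version of Arora's theorem, and solves the subproblems by a dynamic program over pairings of portal crossings. Skachkov and Dorn [11] recently gave an efficient polynomial-time scheme in every fixed dimension, even for weighted nodes, again using Arora's theorem.

We prove the theorem of [2] from first principles, in the following form. **For $0<\epsilon\le 1$, a tour of latency at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(\log n/\epsilon)}$ on weighted trees, and in time $n^{O(\log n/\epsilon^d)}$ in $\mathbb{R}^d$ for every fixed $d$.** These match the bounds in [2] for trees and for the plane. The proof occupies Sections 2–4. Section 5, which it does not need, shows that the same argument also gives polynomial time for fixed $\epsilon$.

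The idea is as follows. Suppose the tour leaves a region twice, at nearly the same place and with nearly the same number of nodes waiting. Reversing the stretch between the two exits removes both, and adds no crossing to any region nested with or disjoint from this one. On a tree the reversal is free. In $\mathbb{R}^d$ we pay for it by putting a small toll on each hyperplane of a grid: the tolls saved cover the length added. When no cell is crossed often, we discard the busier half of the hyperplanes, double the toll, and repeat. Neither operation raises the total bill, so no error accumulates from one scale to the next.

Every intermediate object is a permutation of the input nodes, so there are no auxiliary points and no Euler tours. The grids appear only in the analysis.

**Sources of the ideas.** Grouping the steps of a tour geometrically, and recording where in the tour each crossing occurs, come from [2]. The goal of few crossings per cell, the bottom-up order and the charging to a unit grid come from [1]; our tolls are a deterministic form of that charging. Kisfaludi-Bak, Nederlof and Węgrzycki [7] give another short charging argument, which still uses patching and a random shift. Reversal is the classical 2-opt move [6]. De Berg et al. [3] use a related packing property of optimal tours to limit the long edges near a box. Dynamic programming over all rectangles appears in Mitchell [8]. What we add is the proof of the structure theorems by reversals and tolls alone.

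### 1.1 Definitions

Let $V$ be the set of $n\ge2$ nodes and $|uv|$ the distance between $u$ and $v$. In the tree case, $V$ is the vertex set of a tree with nonnegative edge lengths. Running times count arithmetic operations. It suffices to achieve the ratio $1+O(\epsilon)$, since $\epsilon$ can be rescaled.

**Latency.** A *tour* is an ordering $\pi_1,\dots,\pi_n$ of $V$ that begins with the start node. *Step* $j$ goes from $\pi_j$ to $\pi_{j+1}$ and delays $n-j$ nodes, so
$$\mathrm{latency}(\pi)=\sum_{j=1}^{n-1}(n-j)\,|\pi_j\pi_{j+1}|.$$
OPT denotes the minimum latency.

**Light tours.** A step *crosses* $X\subseteq V$ if exactly one of its ends is in $X$. Let $\mathcal F$ be a family of nonempty subsets of $V$ that includes $V$ and all singletons, and let $k\ge2$. For a given tour, a set $X\in\mathcal F$ is *$k$-light* if

- at most $k$ steps cross $X$, and
- $X$ is a singleton or the disjoint union of two $k$-light members of $\mathcal F$.

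The tour is *$(\mathcal F,k)$-light* if $V$ is $k$-light.

## 2 The main idea: Reversals remove crossings

Give step $j$ the *weight* $w_j$ obtained by rounding $n-j$ up to a power of $1+\epsilon$. The weights are nonincreasing and take $K=O(\log n/\epsilon)$ distinct values. Put $\mathrm{cost}(\pi)=\sum_j w_j|\pi_j\pi_{j+1}|$. Then
$$\mathrm{latency}(\pi)\le \mathrm{cost}(\pi)\le(1+\epsilon)\,\mathrm{latency}(\pi).\tag{1}$$

Two steps $i<j$ that cross $X$ are *alike* if they have the same weight $w$ and either both leave $X$ or both enter it. Write them as $ab$ and $a'b'$, with $a,a'\in X$ and $b,b'\notin X$. The *reversal at $X$* reverses the order of $\pi_{i+1},\dots,\pi_j$.

The result is again a tour, in which $ab$ and $a'b'$ have been replaced by $aa'$ and $bb'$. All of the steps $i,\dots,j$ have weight $w$, so every other step keeps its weight. Hence the cost changes by
$$w\,\big(|aa'|+|bb'|-|ab|-|a'b'|\big).\tag{2}$$

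**Lemma 1** *Suppose $Z\subseteq X$, or $Z\supseteq X$, or $Z\cap X=\emptyset$. A reversal at $X$ increases neither the number nor the total weight of the steps crossing $Z$. If $Z$ contains $a,a'$ and neither of $b,b'$, as $X$ does, then the number falls by $2$ and the weight by $2w$.*

**Proof:** If $Z\subseteq X$, then $bb'$ does not cross $Z$. In the other two cases $aa'$ does not. So at most one of the two new steps crosses $Z$. If one does, then so does one of the two old steps, because the cycle $a,b,b',a'$ crosses $Z$ an even number of times. In the situation of the last sentence, both old steps cross $Z$ and neither new step does. □

### 2.1 Searching among light tours

**Lemma 2** *In time $|\mathcal F|^2n^{O(k)}$ we can find a tour whose latency is at most that of every $(\mathcal F,k)$-light tour.*

**Proof:** A *placement* of $X$ puts its nodes in distinct positions among $1,\dots,n$. Its *value* is the sum of the terms $(n-j)|\pi_j\pi_{j+1}|$ for which positions $j$ and $j+1$ are both filled. Its *runs* are the maximal intervals of filled positions. Its *signature* lists the first and last position of each run, together with the nodes in those positions. There are $n^{O(k)}$ signatures with at most $k$ runs.

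Placements of two disjoint sets can be merged if they fill disjoint positions. Every step created by merging joins the ends of two runs. Therefore the two signatures determine whether merging is possible, the resulting signature, and the amount added to the sum of the two values.

Process the sets $X\in\mathcal F$ in order of size. For a singleton, store all $n$ placements. Otherwise, for every partition of $X$ into $Y,Z\in\mathcal F$, try merging every stored placement of $Y$ with every stored placement of $Z$. For each resulting signature with at most $k$ runs, store one placement of least value. This takes the stated time.

Let $\pi$ be an $(\mathcal F,k)$-light tour. We claim that for each $k$-light set $X$, some stored placement has the same signature as the restriction of $\pi$ to $X$, and no greater value. This is clear for singletons. Otherwise, merge the placements that induction supplies for the two $k$-light parts of $X$. The result has the required signature and no greater value. It has at most $k/2+1\le k$ runs, because at most $k$ steps of $\pi$ cross $X$. So it is stored, or another placement with that signature and no greater value is.

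For $X=V$, the claim gives a placement that begins with the start node and has value at most $\mathrm{latency}(\pi)$. Output the best stored placement of $V$ that begins with the start node. □

It remains to exhibit a small family $\mathcal F$ and a nearly optimal light tour.

## 3 The Tree Case

Root the tree at the start node, and order the children of each node. For each node $v$ and each $i$ from $0$ to its number of children, let $X_{v,i}$ consist of $v$ and the subtrees of its first $i$ children. Let $\mathcal F$ be the family of these $2n-1$ sets.

Any two members are nested or disjoint. For $i\ge1$, the set $X_{v,i}$ is the disjoint union of two members, namely $X_{v,i-1}$ and the subtree of the $i$th child. Every path from $X_{v,i}$ to its complement contains $v$.

**Theorem 1 (Structure theorem for trees)** *Some $(\mathcal F,2K)$-light tour has latency at most $(1+\epsilon)\mathrm{OPT}$.*

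**Proof:** Begin with an optimal tour. While some $X_{v,i}$ is crossed by more than $2K$ steps, two of these steps are alike; perform their reversal. Both steps pass through $v$, so
$$|aa'|+|bb'|\le |av|+|va'|+|bv|+|vb'|=|ab|+|a'b'|.$$
By (2) the cost does not increase. By Lemma 1 the number of crossings, summed over $\mathcal F$, decreases, so the process stops. The final tour is $(\mathcal F,2K)$-light, and (1) bounds its latency. □

Lemma 2 now gives a $(1+\epsilon)$-approximation in time $n^{O(K)}=n^{O(\log n/\epsilon)}$.

## 4 The Euclidean Case

We may assume that the nodes are distinct points of $\mathbb Z^d$. Indeed, let $L\le\mathrm{OPT}$ be the largest distance from the start to a node; the case $L=0$ is trivial. Move each node by at most $\epsilon L/n^2$ so that the nodes become distinct rational points. This changes the latency of every tour by at most $\epsilon L$. Then rescale. We will not need a bound on the size of the coordinates.

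Let $\mathcal F$ consist of the nonempty sets $V\cap B$, where $B$ is an axis-parallel box. Such a set is determined by its bounding box, so $|\mathcal F|\le n^{2d}$.

A *grid of side $s$* consists, for each axis, of hyperplanes orthogonal to that axis, at half-integer coordinates spaced $s$ apart. It cuts space into cubes called *cells*, and no node lies on a hyperplane. We identify a cell with the set of nodes in it.

Put $\delta=\epsilon/\sqrt d$. Divide each facet of a cell into $\lceil d/\epsilon\rceil^{d-1}$ equal $(d-1)$-dimensional cubes, called *windows*. A window has diameter at most $\delta s$, and a cell has $p=2d\lceil d/\epsilon\rceil^{d-1}$ windows.

**Theorem 2 (Structure theorem for $\mathbb R^d$)** *Some $(\mathcal F,2^{d+1}Kp)$-light tour has latency at most $(1+\epsilon)^2\mathrm{OPT}$.*

**Proof:** We maintain a tour $\pi$ and a grid $G$ of side $s$. Let $W(H)$ be the total weight of the steps whose ends lie on opposite sides of the hyperplane $H$. Charging a toll of $\delta s$ per unit of weight at each hyperplane gives the total
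$$\Phi=\mathrm{cost}(\pi)+\delta s\sum_{H\in G}W(H).$$

Begin with an optimal tour and the grid of side $1$. A step $uv$ crosses $\|u-v\|_1\le\sqrt d\,|uv|$ hyperplanes of this grid. So initially
$$\Phi\le(1+\epsilon)\,\mathrm{cost}(\pi)\le(1+\epsilon)^2\mathrm{OPT}.$$
We alternate two operations, neither of which increases $\Phi$.

*(a) Reverse until every cell is crossed by at most $2Kp$ steps.* Suppose more than $2Kp$ steps cross a cell $X$. Each of them, drawn as a segment, meets a window of $X$. So two of them, $ab$ and $a'b'$, are alike and meet the same window, at points $x$ and $x'$. Perform their reversal. Routing $aa'$ and $bb'$ through $x$ and $x'$ shows that
$$|aa'|+|bb'|\le|ab|+|a'b'|+2|xx'|.$$
By (2), the cost rises by at most $2w\delta s$.

Now apply Lemma 1 to the set of nodes on one side of a hyperplane of $G$. This set contains $X$ or is disjoint from it, so no $W(H)$ increases. The hyperplane containing the window separates $a,a'$ from $b,b'$, so its $W$ falls by $2w$. Thus the tolls fall by at least $2w\delta s$, and $\Phi$ does not increase. By Lemma 1 again, the number of crossings summed over all cells decreases, so (a) terminates.

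*(b) Coarsen the grid.* For each axis, number the hyperplanes orthogonal to it consecutively. Keep either the even ones or the odd ones, whichever have the smaller total $W$. This doubles $s$ and at least halves $\sum_H W(H)$, so $\Phi$ does not increase.

Stop once (a) has been completed on a grid whose side exceeds the diameter of $V$. The final tour has latency at most $\Phi\le(1+\epsilon)^2\mathrm{OPT}$.

It remains to check that this tour is light. A cell of any of our grids was crossed at most $2Kp$ times when (a) finished on that grid. Every later reversal was at a cell containing it or disjoint from it, so by Lemma 1 the bound still holds.

At most one hyperplane per axis splits $V$ into cells of the last grid. Likewise, one hyperplane per axis splits a cell of side $2s$ into cells of side $s$, and a cell of side $1$ holds at most one node. Make these cuts one at a time, skipping any cut that leaves one side empty. This takes $V$ down to singletons by splits into two parts. Each set that arises belongs to $\mathcal F$ and is a union of at most $2^d$ cells, so at most $2^d\cdot2Kp$ steps cross it. □

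For fixed $d$ we have $2^{d+1}Kp=O(\log n/\epsilon^d)$. Lemma 2 therefore gives a $(1+O(\epsilon))$-approximation in time $n^{O(\log n/\epsilon^d)}$. That lemma uses no property of the distances, so square roots need only be computed to within a factor $1+\epsilon$. This completes the proof of the theorem of Arora and Karakostas.

## 5 Polynomial time

Sitters [10] removes the $\log n$ from the exponent by occasionally restarting the tour. We use his idea, but schedule the restarts by the number of waiting nodes instead of by time. The subproblems are then known in advance, and no second dynamic program is needed.

**Theorem 3** *For $0<\epsilon\le1$, a $(1+\epsilon)$-approximate minimum latency tour can be found deterministically in time $n^{O(1/\epsilon^2)}$ on weighted trees, and in time $n^{O(1/\epsilon^{d+1})}$ in $\mathbb R^d$ for fixed $d$.*

**Proof:** In the Euclidean case, first move the nodes to distinct integer points as above. After that step, Lemmas 1–2 and Theorems 1–2 use only that the coefficients $n-j$ are nonnegative and nonincreasing and round to $K$ values. So they apply to any objective $\sum_j c_j|\pi_j\pi_{j+1}|$ with $c_1\ge\dots\ge c_{n-1}\ge0$, where a zero coefficient gets weight zero.

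Let $q=\lceil1/\epsilon\rceil$ and fix $h\in\{0,\dots,q-1\}$. Let $N_1>\dots>N_t$ be those of the numbers $2^h,2^{h+q},2^{h+2q},\dots$ that are less than $n$. Put $N_0=n$ and $N_{t+1}=0$. For $i=1,\dots,t+1$, let $C_i$ be the objective with coefficients
$$c^i_j=\begin{cases}\min(N_{i-1},\,n-j)+N_i&\text{if } n-j>N_i,\\[2pt]0&\text{otherwise.}\end{cases}$$
Since $N_{i-1}\le2^q\max(N_i,1)$, the nonzero coefficients lie between $2N_i+1$ and $2^q(2N_i+1)$. Hence $K=O(q/\epsilon)=O(1/\epsilon^2)$. Within the stated time we can thus find tours $\pi^i$ that minimize $C_i$ up to a factor $1+O(\epsilon)$.

For $i=1,\dots,t+1$ in turn, visit the first $n-N_i$ nodes of $\pi^i$ and return to the start. During step $j$ of round $i$, at most $\min(N_{i-1},n-j)$ nodes are still unvisited. During the return, which is no longer than the outward trip, at most $N_i$ are. Listing the nodes in order of first visit therefore gives a tour of latency at most
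$$\sum_i C_i(\pi^i)\le(1+O(\epsilon))\sum_i C_i(\pi^*),$$
where $\pi^*$ is a minimum latency tour.

For a step $j$ with $n-j=m$, we have
$$\sum_i c^i_j=m+2\sum_{i:\,N_i<m}N_i.$$
Each power of two below $m$ occurs among the $N_i$ for exactly one $h$, and these powers sum to less than $2m$. So the average of $\sum_i c^i_j$ over $h$ is at most $(1+4/q)m$. Consequently some $h$ has $\sum_iC_i(\pi^*)\le(1+4\epsilon)\mathrm{OPT}$. Try every $h$ and output the best tour. □
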